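\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{float,amsmath,amsthm,amssymb,stmaryrd}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\GP}{\mathbb{G}}
\newcommand{\all}{\llbracket 1,n\rrbracket}
\newcommand{\dd}{{\rm d}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Exact sampling from products of posteriors\\ with the fewest rejections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of $n$ expectations under a common distribution $\mu$ is the normalizing constant of a product of $n$ reweighted versions of $\mu$. In a latent variable model, this product distribution is the posterior of the latent variables. Particles drawn from $\mu$ can be recycled to estimate the constant. We ask whether they can be recycled to sample the distribution exactly, and how many must then be rejected. Ordinary rejection sampling discards a number proportional to $n$. For well-specified latent variable models satisfying a Donsker condition and a support condition, we show that the smallest expected number of rejections, over all exact samplers, is $\omega\sqrt{2n}+o(\sqrt n)$, where $\omega$ is the expected supremum of an explicit Gaussian process. For Gaussian and uniform noise we attain this minimum with no knowledge of $\mu$. We also give a finite-$n$ bound for arbitrary potentials. In approximate Bayesian computation with a small tolerance, it reduces the number of simulations by a factor of almost $n$.
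\end{abstract}

\section{Introduction}

Let $\mu$ be a probability distribution on a measurable space $(E,\mathcal E)$ whose points are measurable, and write $\mu(f):=\int f\,\dd\mu$. Let $G_1,\ldots,G_n$ be bounded, non-negative potential functions with $\gamma(\mu):=\prod_{p=1}^n\mu(G_p)>0$, and put $\bar G_p:=G_p/\mu(G_p)$. The product $\gamma(\mu)$ is the normalizing constant of
\begin{equation}
\pi:=\mu_1\otimes\cdots\otimes\mu_n,\qquad \mu_p(\dd x):=\bar G_p(x)\mu(\dd x).\label{eq:pi}
\end{equation}
We study exact sampling from $\pi$ when the potentials are known but $\mu$ is available only through a simulator. The simulator produces independent $\mu$-distributed particles $\zeta_1,\zeta_2,\ldots$.

\begin{example}\label{ex:lv}
Latent variables $X_1,\ldots,X_n$ are drawn independently from $\mu$, and $Y_p\in\mathsf Y$ is drawn from a transition density $g(X_p,\cdot)$. The observations are then i.i.d.\ with density $\nu(y):=\int g(x,y)\mu(\dd x)$. With $G_p:=g(\cdot,Y_p)$, the likelihood is $\gamma(\mu)$ and the posterior of $(X_1,\ldots,X_n)$ is $\pi$. A draw from $\pi$ is the imputation step of data augmentation and of stochastic EM.
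\end{example}

\citet{ltz} showed that in this example the likelihood can be estimated without bias, and with bounded expected relative variance, from $\cO(n)$ particles instead of $\cO(n^2)$. Their estimator offers each particle to most of the potentials, and along the way it assigns a different particle to each one. The assigned particles follow $\pi$ only after reweighting by the estimator. Our question is whether recycling can produce an assignment that follows $\pi$ exactly, and how many particles must be left unassigned.

A \emph{sampler} reads the particles in order and may use independent auxiliary randomness. It halts at a stopping time $T$ and returns distinct indices $K_1,\ldots,K_n\le T$, determined by what it has seen. The other $T-n$ particles are \emph{rejected}. The sampler is \emph{exact} if, for every $\mu$ with $\gamma(\mu)>0$, it halts almost surely and $(\zeta_{K_1},\ldots,\zeta_{K_n})$ has the corresponding law (\ref{eq:pi}). It may be tuned to a particular $\mu$, but it must be correct for all of them.

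The simple solution applies the method of \citet{vn} to each $\mu_p$ in turn, with expected cost
\begin{equation}
\E[T]=\sum_{p=1}^nB_p,\qquad B_p:=\sup_{x\in E}\bar G_p(x).\label{eq:simple}
\end{equation}
Averaged over the data in Example~\ref{ex:lv}, this is $\kappa n$, where $\kappa:=\int\sup_xg(x,y)\,\dd y$. Informative observations make $\kappa$ large, and then nearly every particle is rejected.

We show that nearly every particle can be accepted. Under the conditions of Theorem~\ref{thm:main}, the least average cost of an exact sampler in Example~\ref{ex:lv} is
\begin{equation}
n+\omega\sqrt{2n}+o(\sqrt n),\qquad\omega:=\E\Big[\sup_{x\in E}\GP(x)\Big],\label{eq:main}
\end{equation}
where $\GP$ is the centred Gaussian process with covariance
\begin{equation}
{\rm cov}(\GP(x),\GP(x'))=\int\frac{g(x,y)g(x',y)}{\nu(y)}\,\dd y-1.\label{eq:cov}
\end{equation}
The lower bound allows samplers that store all their particles and assign them at the end. The upper bound is attained by a sampler that decides on each particle as it arrives.

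For a single target, the optimality of rejection sampling has been studied by \citet{letac} and \citet{goc}, among others. Existing multi-particle variants have different aims from ours. Ensemble rejection sampling \citep{ers} handles dependent coordinates, using of order $n$ particles for each of them. The coupled sampler of \citet{cs} is designed to make its outputs coincide, whereas ours must be independent. The broken sample problem \citep{bh,jwx} concerns how closely the unordered latent variables, given the data, resemble a fresh sample from $\mu$. This resemblance is what makes (\ref{eq:main}) plausible, but it does not supply an exact sampler. We know of no earlier sampler with $o(n)$ rejections for general models of this kind.

Section~\ref{sec:sampler} gives two constraints that every exact sampler obeys and introduces the recycled sampler. Section~\ref{sec:scaling} bounds its cost for arbitrary potentials. Section~\ref{sec:lv} establishes (\ref{eq:main}), and Section~\ref{sec:app} treats specific models with samplers that use no knowledge of $\mu$. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

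\section{The rejected particles and a recycled sampler}\label{sec:sampler}

Write $\all:=\{1,\ldots,n\}$ and let $\xi_1,\ldots,\xi_n$ be independent standard exponential variables. For $S\subseteq\all$ define
\[
\Lambda(S):=\sup_x\sum_{p\in S}\bar G_p(x),\qquad
\Psi(S):=\E\Big[\sup_x\sum_{p\in S}\xi_p\bar G_p(x)\Big].
\]
Jensen's inequality gives $\Lambda(S)\le\Psi(S)$. We omit the argument of a set function when it is $\all$. Let $\mathcal R:=\llbracket1,T\rrbracket\setminus\{K_1,\ldots,K_n\}$ index the rejected particles.

\begin{prop}\label{prop:any}
Every exact sampler has the two properties below.
\begin{enumerate}
\item $\E[T]\ge\Lambda$.
\item For every positive measurable $f$ with $\mu(f)=1$, writing $f\mu$ for the distribution with density $f$,
\begin{equation}
\E\Big[\prod_{j\in\mathcal R}f(\zeta_j)\Big]=\frac{\gamma(\mu)}{\gamma(f\mu)}.\label{eq:identity}
\end{equation}
\end{enumerate}
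\end{prop}

For ordinary rejection sampling, the fact that rejected proposals cancel a normalizing constant underlies the method of \citet{rao}. What matters here is that the right-hand side of (\ref{eq:identity}) is the same for all exact samplers.

\begin{rem}\label{rem:blackbox}
Some global knowledge of the potentials is necessary. Suppose a sampler sees only their values at the particles and the numbers $\sup G_p$, and is exact whatever the potentials are. Adjoin to $E$ a $\mu$-null point at which all potentials attain their suprema. The sampler runs as before, but now $\Lambda=\sum_pB_p$. It therefore cannot improve on (\ref{eq:simple}). In this respect sampling differs from the estimation of $\gamma(\mu)$, where pointwise evaluations are enough for recycling.
\end{rem}

Algorithm~\ref{alg} offers each particle to all the potentials that have not yet been served.

\begin{algorithm}[H]
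\caption{The recycled sampler\label{alg}}
\begin{enumerate}
\item Set $S\leftarrow\all$.
\item For $t=1,2,\ldots$, until $S$ is empty:
\begin{enumerate}
\item Using only the past, choose weights $v_p\ge0$, $p\in S$, not all zero. Set $w_p\leftarrow v_p/\sup_x\sum_{q\in S}v_qG_q(x)$.
\item Draw $\zeta_t$. Select each $p\in S$ with probability $w_pG_p(\zeta_t)$, and no index with the remaining probability.
\item If $p$ is selected, set $K_p\leftarrow t$ and $S\leftarrow S\setminus\{p\}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Let $S_t$ be the set $S$ after $t$ steps. The \emph{slack} at step $t$ is the rejection probability at the least favourable point,
\[
s_t:=1-\inf_x\sum_{p\in S_{t-1}}w_pG_p(x).
\]
It can be computed without reference to $\mu$.

\begin{thm}\label{thm:alg}
Let the weights in Algorithm~\ref{alg} be chosen by any rule.
\begin{enumerate}
\item The sampler is exact, and $\E[T]\le\sum_pB_p$.
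\item For every stopping time $\tau\le T$ of the history of the algorithm,
\begin{equation}
\Psi\le\E[\tau+\Psi(S_\tau)]\le\Psi+\E\Big[\sum_{t=1}^\tau s_t\Big].\label{eq:regret}
\end{equation}
\end{enumerate}
\end{thm}

Thus no choice of weights can bias the sampler or make it worse than the simple one. Taking $\tau=T$ shows that its cost is at least $\Psi$, and exceeds $\Psi$ by at most the accumulated slack.

\begin{rem}
Choosing the weights is a polytope scheduling problem in the sense of \citet{ikm}, with exponential job sizes, and $\Psi$ is the expected completion time when the sizes are known in advance. For arbitrary unknown sizes, the best possible guarantee loses a factor of order $\log n$ \citep{llm}. The results below lose only lower-order terms. The principle of keeping all resources busy is familiar from queueing in heavy traffic \citep{hl}.
\end{rem}

\section{Scaling of the cost for general potentials}\label{sec:scaling}

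A natural choice is to give all unserved indices the same chance of being served. This is achieved by the \emph{balanced} weights $v_p=1/\mu(G_p)$. Let $S^{[m]}$ be a uniformly random $m$-element subset of $S$, and define
\[
\Phi(S):=\sum_{m=1}^{|S|}\frac1m\,\E[\Lambda(S^{[m]})].
\]

\begin{prop}\label{prop:balanced}
With balanced weights, $\E[T]=\Phi$.
\end{prop}

The expectations $\mu(G_p)$ are unknown, but the particles already drawn can be recycled to estimate them. The \emph{plug-in} weights at step $t+1$ are
\[
v_p=1\Big/\sum_{j=1}^tG_p(\zeta_j),\qquad p\in S_t.
\]
If any of these sums is zero, we set all the weights to $1$.

\begin{thm}\label{thm:plugin}
Let $B\ge\max_pB_p$. Suppose that some set of at most $J$ points contains, for each $x\in E$, a point $x'$ with $\sum_p|\bar G_p(x)-\bar G_p(x')|\le B$. Put $\lambda:=\log(2nJ)$. With plug-in weights,
\[
\E[T]\le\Lambda+c\left\{\sqrt{\Lambda B\lambda}+B\lambda\log(2n)\right\},
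\]
where $c$ is an absolute constant.
\end{thm}

The sampler does not need to know $B$ or $J$. Whenever $B\lambda\log(2n)=o(\Lambda)$, Proposition~\ref{prop:any} shows that its cost is within a factor $1+o(1)$ of that of the best exact sampler, even one tuned to $\mu$. Recycling then replaces the sum of suprema in (\ref{eq:simple}) by the supremum of the sum. No model for the potentials is assumed, so this conclusion also covers misspecified data.

\begin{rem}
A term of order $B\log n$ cannot be avoided. If the $G_p$ are the indicators of a partition into $n$ sets of equal probability, then $\Lambda=B=n$. Every exact sampler must wait until all the sets have been hit, which takes about $n\log n$ particles.
\end{rem}

\section{Latent variable models}\label{sec:lv}

We return to Example~\ref{ex:lv}. From now on $\sE$ and $\sP$ refer to the joint law of the data $Y_1,\ldots,Y_n\sim\nu$ and all other randomness. We assume that $\nu>0$, that each $g(\cdot,y)$ is bounded and, for measurability, that every $g(x,\cdot)$ is a pointwise limit of a sequence from a fixed countable subfamily. Put $\bar g_x:=g(x,\cdot)/\nu$, so that $\bar G_p(x)=\bar g_x(Y_p)$ has mean $1$ for every $x$. Define
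\[
R_n:=\inf\sE[T-n],\qquad\rho_n:=\sE\Big[\sup_x\sum_{p=1}^n\{\bar g_x(Y_p)-1\}\Big].
\]
The infimum is over samplers that depend measurably on the data and are exact for every value of the data.

\begin{prop}\label{prop:rates}
We have $\rho_n\le R_n\le\sum_{m=1}^n\rho_m/m$, and balanced weights attain the upper bound. In particular, $R_n=o(n)$ if and only if $\rho_n=o(n)$. For each $\beta>0$, $R_n=\cO(n^\beta)$ if and only if $\rho_n=\cO(n^\beta)$.
\end{prop}

So the acceptance rate can tend to one exactly when a one-sided uniform law of large numbers holds in mean. A uniform central limit theorem lets us identify the constant. Let $\mathsf d(x,x'):=\|\bar g_x-\bar g_{x'}\|_{L^2(\nu)}$ and consider two conditions.
\begin{itemize}
\item[(A1)] The class $\{\bar g_x:x\in E\}$ is $\nu$-Donsker, and $\sup_x\bar g_x\in L^2(\nu)$.
\item[(A2)] Every $\mathsf d$-ball of positive radius has positive $\mu$-measure.
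\end{itemize}
Under (A1), the process $n^{-1/2}\sum_p\{\bar g_x(Y_p)-1\}$ converges to the process $\GP$ of (\ref{eq:cov}), and $\rho_n=\omega\sqrt n+o(\sqrt n)$. Proposition~\ref{prop:rates} then places $R_n/\sqrt n$ asymptotically between $\omega$ and $2\omega$. Our main result shows that neither bound is sharp when $\omega>0$.

\begin{thm}\label{thm:main}
Under (A1) and (A2),
\[
R_n=\omega\sqrt{2n}+o(\sqrt n).
\]
Moreover, for every sequence of exact samplers with $\sE[T-n]=\omega\sqrt{2n}+o(\sqrt n)$, the variable $(T-n)/\sqrt{2n}$ converges in distribution under $\sP$ to $\sup_x\GP(x)$.
\end{thm}

The factor $\sqrt2$ enters the two halves of the proof in different ways. For the upper bound, we keep the slack negligible until few indices remain, so that the cost is $\Psi$ to within $o(\sqrt n)$. The factor then comes from $\E[\xi_p^2]=2$. For the lower bound, (\ref{eq:identity}) forces the centred counting measure of the rejected particles, divided by $\sqrt n$, to have a Gaussian limit that is the same for all samplers with $\cO(\sqrt n)$ rejections. A counting measure is non-negative, so it can fluctuate this much only if its total mass is large enough.

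\begin{rem}
The constant $C=\sE[\mu(\bar G_1^2)]-1$, which governs the estimator of \citet{ltz}, equals $\E[\mu(\GP^2)]$. The same process therefore controls both problems: estimation through its mean square, and exact sampling through its supremum.
\end{rem}

\section{Applications}\label{sec:app}

The sampler used to prove Theorem~\ref{thm:main} is exact for every $\mu$, but its weights are tuned using $\nu$. The samplers in this section use only $g$, the data and the particles.

\subsection{Approximate Bayesian computation with a small tolerance}\label{sec:abc}

Let $E=\mathsf Y=(\mathbb R/\mathbb Z)^d$, and let $Y_p-X_p$ be uniform on $[-\epsilon,\epsilon)^d$, where $\epsilon<1/2$. The potentials are proportional to indicators of boxes around the observations, as in noisy approximate Bayesian computation. The simple sampler has average cost $\kappa n$ with $\kappa=(2\epsilon)^{-d}$.

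\begin{cor}\label{cor:abc}
Suppose $\mu$ has a density bounded below by $\alpha>0$. With plug-in weights and $n\ge2$,
\[
\sE[T]\le n+c\left\{\sqrt{n\kappa\log n}+\kappa\log^2n\right\},
\]
where $c$ depends only on $\alpha$ and $d$. Every exact sampler has $\sE[T]\ge\max(n,\kappa)$.
\end{cor}

Up to logarithms, the product $\kappa n$ has become the sum $n+\kappa$. For example, if $\kappa=n/\log^3n$ then the cost falls from $n^2/\log^3n$ to $n+o(n)$.

\subsection{Optimal samplers for Gaussian and uniform noise}

When the noise is fixed, the sharp constant can also be attained without knowing $\mu$. Since $\int g(x,y)\,\dd y=1$ for every $x$, an accurate quadrature rule whose nodes are unserved observations has small slack. We use such a rule for as long as it is available, and then finish with plug-in weights.

\begin{thm}\label{thm:adaptive}
In each of the models below there is a sequence of exact samplers, not depending on $\mu$, such that $\sE[T]=n+\omega\sqrt{2n}+o(\sqrt n)$ for every $\mu$ of the stated kind. Conditions (A1) and (A2) hold, so this cost is optimal.
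\begin{enumerate}
\item $E\subset\mathbb R^d$ is compact, $g(x,\cdot)$ is the $\mathcal N(x,\sigma^2I)$ density, and $\mu$ has support $E$.
\item The model is that of Section~\ref{sec:abc} with $d=1$ and fixed $\epsilon$, and $\mu$ has full support and a bounded density.
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec:disc}

Particles can be recycled for exact sampling as well as for estimation. In regular latent variable models, $n$ independent posterior draws cost $n+\omega\sqrt{2n}+o(\sqrt n)$ prior draws, and no exact sampler does better.

We have counted simulations, not running time, and we report no numerical experiments. A step of Algorithm~\ref{alg} needs up to $n$ evaluations of potentials and one maximization over $E$. For intervals, the maximization is a sweep through the sorted endpoints. In high dimension it may be hard, although any upper bound on the supremum preserves exactness. The method is therefore suited to expensive simulators whose output enters the potentials through a few coordinates. Remark~\ref{rem:blackbox} shows that pointwise evaluations alone cannot give a saving.

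Two questions remain open. We do not know whether the constant in Theorem~\ref{thm:main} can be attained without knowledge of $\mu$ under (A1) and (A2) alone. We also lack a sharp description of the cost for typical data when $\kappa=\infty$, as happens for Gaussian noise with $E=\mathbb R$. Theorem~\ref{thm:plugin} still applies to each data set in that case, but $R_n$ is infinite.

\appendix
\section*{Appendices}

\section{Proofs of Proposition~\ref{prop:any} and Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
For the first part, assume $\E[T]<\infty$ and fix $x\in E$. If $\mu(\{x\})>0$, Wald's identity and the distinctness of the $K_p$ give
\[
\mu(\{x\})\E[T]=\E\big[|\{j\le T:\zeta_j=x\}|\big]\ge\sum_p\mu_p(\{x\})=\mu(\{x\})\sum_p\bar G_p(x).
\]
If $\mu(\{x\})=0$, run the sampler on $(1-u)\mu+u\delta_x$, where $0<u<1$. It halts without seeing $x$ with probability $\E[(1-u)^T]$, the expectation being under $\mu$. On that event no output equals $x$. By Jensen's inequality and exactness,
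\[
(1-u)^{\E[T]}\le\prod_p\Big\{1+\frac u{1-u}\bar G_p(x)\Big\}^{-1}.
\]
Taking logarithms and letting $u\to0$ gives $\E[T]\ge\sum_p\bar G_p(x)$.

For the second part, let $\E'$ refer to particles drawn from $f\mu$. Since $T$ is finite under both laws, the likelihood ratio at time $T$ is $\prod_{j\le T}f(\zeta_j)$. Hence, for any event $A$ determined by time $T$,
\begin{equation}
\E\Big[\mathbb I_A\prod_{j\in\mathcal R}f(\zeta_j)\Big]=\E'\Big[\mathbb I_A\prod_{p=1}^nf(\zeta_{K_p})^{-1}\Big].\label{eq:com}
\end{equation}
When $A$ is the whole space, exactness under $f\mu$ shows that the right-hand side is $\prod_p\mu(G_p)/\mu(fG_p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Given the past, step $t$ serves $p\in S_{t-1}$ with probability $r_p:=w_p\mu(G_p)$, and conditionally on this event $\zeta_t\sim\mu_p$. By construction,
\begin{equation}
\sup_x\sum_{p\in S_{t-1}}r_p\bar G_p(x)=1,\qquad\inf_x\sum_{p\in S_{t-1}}r_p\bar G_p(x)=1-s_t.\label{eq:rates}
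\end{equation}
Thus $\sum r_pB_p\ge1$. Each step therefore serves some index with probability at least $1/\max_pB_p$, so $\E[T]<\infty$. For bounded measurable $\phi_1,\ldots,\phi_n$, the process
\[
\prod_{p\notin S_t}\phi_p(\zeta_{K_p})\prod_{p\in S_t}\mu_p(\phi_p)
\]
is a bounded martingale. Comparing times $0$ and $T$ proves exactness.

For a set function $V$, let
\[
D_tV:=\sum_{p\in S_{t-1}}r_p\{V(S_{t-1})-V(S_{t-1}\setminus\{p\})\}
\]
be its conditional expected decrease at step $t$. Optional stopping gives
\begin{equation}
\E\Big[\sum_{t=1}^\tau D_tV\Big]=V(\all)-\E[V(S_\tau)].\label{eq:dynkin}
\end{equation}
The choice $V(S)=\sum_{p\in S}B_p$ has $D_tV\ge1$, which completes the first part.

For the second part, fix $S=S_{t-1}$. Let $\mathcal K\subset\mathbb R^S$ be the closure of $\{(\bar G_p(x))_{p\in S}:x\in E\}$, and put $F(z):=\max_{k\in\mathcal K}\langle z,k\rangle$. The function $F$ is convex and Lipschitz. It is differentiable almost everywhere, and its gradient is then the maximizer and so lies in $\mathcal K$. For Lipschitz $\varphi$, integration by parts gives $\E[\varphi(\xi_p)]-\varphi(0)=\E[\varphi'(\xi_p)]$. Applying this in coordinate $p$,
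\[
\Psi(S)-\Psi(S\setminus\{p\})=\E[\partial_pF(\xi)].
\]
Hence $D_t\Psi=\langle r,\E[\nabla F(\xi)]\rangle$, which lies in $[1-s_t,1]$ by (\ref{eq:rates}). Now (\ref{eq:regret}) follows from (\ref{eq:dynkin}).
\end{proof}

\section{Proofs of Propositions~\ref{prop:balanced} and~\ref{prop:rates} and Theorem~\ref{thm:plugin}}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
With balanced weights, $r_p=1/\Lambda(S)$ for all $p\in S$. The indices are served in uniformly random order, and the mean waiting time in state $S$ is $\Lambda(S)/|S|$. The expected remaining cost from any state $S$ is therefore $\Phi(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
If $S$ has $m$ elements and is independent of the data, then $\sE[\Lambda(S)]=m+\rho_m$. The two bounds follow from Propositions~\ref{prop:any} and~\ref{prop:balanced}. They imply the stated equivalences, since $m+\rho_m$ is non-decreasing, so that $\rho_m$ is finite for all $m$ if it is finite for large $m$.
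\end{proof}

We record two properties of $\Phi$. Conditioning on the first step of the balanced sampler gives
\begin{equation}
\sum_{p\in S}\{\Phi(S)-\Phi(S\setminus\{p\})\}=\Lambda(S).\label{eq:poisson}
\end{equation}
Next, let $\beta^u_1,\ldots,\beta^u_n$ be independent Bernoulli$(u)$ variables. From $\int_0^1\binom kmu^{m-1}(1-u)^{k-m}\,\dd u=1/m$ we obtain
\begin{equation}
\Phi(S)=\int_0^1\E\Big[\sup_x\sum_{p\in S}\beta_p^u\bar G_p(x)\Big]\frac{\dd u}u.\label{eq:integral}
\end{equation}
In particular, $\Phi(S)$ is non-decreasing in $S$.

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
We first bound $\Phi$. By \citet[Theorem~4]{hoeffding}, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Since $0\le\bar G_p\le B$, for $\theta>0$ and $x\in E$,
\[
\log\E\Big[\exp\Big(\theta\sum_{p\in\all^{[m]}}\bar G_p(x)\Big)\Big]\le\frac{m\Lambda}n\cdot\frac{e^{\theta B}-1}B.
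\]
The expected maximum of the sum over the $J$ given points is therefore at most
\[
\frac{m\Lambda}n+\inf_{0<\theta<3/B}\Big\{\frac{\log J}\theta+\frac{m\Lambda B\theta}{2n(1-\theta B/3)}\Big\}
=\frac{m\Lambda}n+\sqrt{\frac{2m\Lambda B\log J}n}+\frac{B\log J}3.
\]
Passing to the supremum over $E$ adds at most $B$. Dividing by $m$ and summing,
\begin{equation}
\Phi\le\Lambda+2\sqrt{2\Lambda B\log J}+B\big(1+\tfrac13\log J\big)(1+\log n).\label{eq:phibound}
\end{equation}

We now compare the plug-in sampler with $\Phi$. Put $e_0:=1$ and, for $t\ge1$,
\[
e_t:=1\wedge\max_{p\le n}\Big|\frac1t\sum_{j=1}^t\bar G_p(\zeta_j)-1\Big|.
\]
At step $t+1$, every $p\in S_t$ has
\[
r_p\ge\frac{1-e_t}{(1+e_t)\Lambda(S_t)}\ge\frac{1-2e_t}{\Lambda(S_t)}.
\]
The terms in (\ref{eq:poisson}) are non-negative, so $D_{t+1}\Phi\ge1-2e_t$. By (\ref{eq:dynkin}), $\E[T]\le\Phi+2\E[\sum_{t<T}e_t]$.

For $0<u<1$, Chernoff's bound gives $\mathbb P(e_t>u)\le1\wedge2n\exp\{-tu^2/(3B)\}$. Summing over $t\ge0$ gives $\sum_t\mathbb P(e_t>u)\le L/u^2$, where $L:=4B\{1+\log(2n)\}$. Hence, for every $\eta>0$,
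\[
\E\Big[\sum_{t<T}e_t\Big]\le\eta\E[T]+\sum_{t\ge0}\E[(e_t-\eta)_+]\le\eta\E[T]+L/\eta.
\]
Optimizing over $\eta$ yields $\E[T]\le\Phi+4\sqrt{L\E[T]}$, and so $\E[T]\le\Phi+4\sqrt{L\Phi}+16L$. Substituting (\ref{eq:phibound}) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $\chi_1,\chi_2,\ldots$ be independent uniform signs, and write $\|\cdot\|$ for the supremum norm over $x\in E$. We use four standard consequences of (A1). They follow from symmetrization, asymptotic equicontinuity in mean, convergence of moments and the multiplier central limit theorem \citep[Sections~1.5, 2.3 and~2.9]{vw}.
\begin{itemize}
\item[(D1)] $(E,\mathsf d)$ is totally bounded, $\GP$ has uniformly continuous paths, and $\omega<\infty$.
\item[(D2)] There is $c_0$ such that $\sE\|\sum_{p\le m}\chi_p\bar g_x(Y_p)\|\le c_0\sqrt m$ for all $m$.
\item[(D3)] For each $\eta>0$ there is a map $x\mapsto x^*$ with finite range such that, for large $n$, $\sE\|\sum_{p\le n}\chi_p(\bar g_x-\bar g_{x^*})(Y_p)\|\le\eta\sqrt n$.
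\item[(D4)] The process $n^{-1/2}\sum_{p\le n}\xi_p\{\bar g_x(Y_p)-1\}$ converges weakly to $\sqrt2\,\GP$, and its norm is bounded in $L^2$.
\end{itemize}
From (D4),
\begin{equation}
\sE[\Psi]=n+\omega\sqrt{2n}+o(\sqrt n).\label{eq:psi}
\end{equation}

\begin{lem}\label{lem:lower}
Consider exact samplers with $\sE[T-n]=\cO(\sqrt n)$ along some sequence of values of $n$. Every limit in distribution $W$ of $(T-n)/\sqrt n$ along that sequence stochastically dominates $\sqrt2\sup_x\GP(x)$.
\end{lem}

\begin{proof}
Fix $x_1,\ldots,x_k\in E$ and $\delta>0$. Let $A_i$ be the $\mathsf d$-ball of radius $\delta$ around $x_i$, and put $h_i:=\mathbb I_{A_i}/\mu(A_i)-1$, which is well defined by (A2). Define $Z_n\in\mathbb R^k$ and a matrix $\Gamma$ by
\[
Z_{n,i}:=\frac1{\sqrt n}\sum_{j\in\mathcal R}h_i(\zeta_j),\qquad\Gamma_{il}:=\sE[\mu(h_i\bar G_1)\mu(h_l\bar G_1)].
\]
The $h_i$ are bounded, so $Z_n$ is tight. Pass to a subsequence along which $(Z_n,(T-n)/\sqrt n)$ converges in distribution to $(Z,W)$. Since $h_i\ge-1$,
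\begin{equation}
W\ge\max_i(-Z_i).\label{eq:positive}
\end{equation}

We claim that $Z\sim\mathcal N(0,2\Gamma)$. Fix $a\in\mathbb R^k$ and put $h:=\sum_ia_ih_i$ and $f:=1+h/\sqrt n$. Then $\mu(f)=1$, and $f>0$ for large $n$. Let $\Pi_n:=\prod_{j\in\mathcal R}f(\zeta_j)$. We have $\log\Pi_n=\langle a,Z_n\rangle+\cO((T-n)/n)$, so $\Pi_n$ converges in distribution to $e^{\langle a,Z\rangle}$. The variable $b:=\mu(h\bar G_1)$ satisfies $|b|\le\|h\|$, $\sE[b]=\mu(h)=0$ and $\sE[b^2]=a^\top\Gamma a$. Averaging (\ref{eq:identity}) over the data gives
\begin{equation}
\sE[\Pi_n]=\big\{\sE[(1+b/\sqrt n)^{-1}]\big\}^n\longrightarrow\exp(a^\top\Gamma a).\label{eq:mgf}
\end{equation}

To pass to the limit we need uniform integrability. Let $\sP'$ and $\sE'$ refer to data from $\nu$ and particles from $f\mu$. By exactness,
\[
\sE'\Big[\prod_pf(\zeta_{K_p})^{-2}\Big]=\Big\{\sE\Big[\frac{\mu(\bar G_1/f)}{\mu(f\bar G_1)}\Big]\Big\}^n=\big\{\sE[1-2b/\sqrt n+\cO(1/n)]\big\}^n=\cO(1).
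\]
Let $A:=\{T>n+M\sqrt n\}$. For $n\ge M^2$, this event involves no particle beyond the first $2n$. The Cauchy--Schwarz inequality therefore gives
\[
\sP'(A)\le\mu(f^2)^n\,\sP(A)^{1/2}\le e^{\mu(h^2)}\sP(A)^{1/2}.
\]
Applying Cauchy--Schwarz to (\ref{eq:com}), and then Markov's inequality, we find that $\limsup_n\sE[\Pi_n\mathbb I_A]=\cO(M^{-1/4})$. Outside $A$ we have $\Pi_n\le e^{M\|h\|}$. Hence (\ref{eq:mgf}) implies $\E[e^{\langle a,Z\rangle}]=\exp(a^\top\Gamma a)$ for all $a$, which proves the claim.

By Minkowski's inequality, $\mu(h_i\bar G_1)$ is within $\delta$ of $\bar g_{x_i}(Y_1)-1$ in $L^2$. So $\Gamma$ tends to the covariance matrix of $(\GP(x_i))_{i\le k}$ as $\delta\to0$. By (\ref{eq:positive}) and the symmetry of $Z$, the variable $W$ stochastically dominates $\sqrt2\max_i\GP(x_i)$. Finally, let the finite set increase to a dense subset of $E$ and use (D1).
\end{proof}

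\begin{lem}\label{lem:upper}
Under (A1), $\limsup_nR_n/\sqrt n\le\sqrt2\,\omega$.
\end{lem}

\begin{proof}
Fix $\eta>0$ and $\delta\in(0,1/2)$. Take the map in (D3), and let $k$ be the size of its range. For a finite partition of $\mathsf Y$ into cells $C_i$ with probabilities $\nu_i>0$ under $\nu$, let $g^\circ_x$ be $\bar g_x$ minus its $\nu$-average on each cell. By approximation with simple functions, we can choose the partition so that $\|g^\circ_{x^*}\|_{L^2(\nu)}\le\eta/k$ for every $x$.

Let $I_p$ be the cell of $Y_p$. Given $I=(I_1,\ldots,I_n)$, the processes $x\mapsto g_x^\circ(Y_p)$ are independent and centred. Conditional symmetrization and (D3) bound $\sE\|\sum_p(g^\circ_x-g^\circ_{x^*})(Y_p)\|$ by $2\eta\sqrt n$. The $k$ remaining sums each contribute at most $\eta\sqrt n/k$. So, for large $n$,
\begin{equation}
\sE\Big\|\sum_{p=1}^ng^\circ_x(Y_p)\Big\|\le3\eta\sqrt n.\label{eq:residual}
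\end{equation}

Let $m_i$ be the current number of unserved observations in $C_i$. While $m_i>\delta n\nu_i$ for all $i$, run Algorithm~\ref{alg} with
\[
v_p=\frac{\nu_{I_p}}{m_{I_p}\nu(Y_p)}.
\]
From the first time $\tau$ at which this condition fails, use balanced weights. By (\ref{eq:regret}), Proposition~\ref{prop:balanced} and $\Lambda(S)\le\Psi(S)$,
\begin{equation}
\sE[T]\le\sE[\Psi]+\sE\Big[\sum_{t\le\tau}s_t\Big]+\sE[\Phi(S_\tau)-\Lambda(S_\tau)].\label{eq:split}
\end{equation}

\emph{The first phase.} In state $S$,
\[
Q(x):=\sum_{p\in S}v_pG_p(x)=1+\sum_{p\in S}\frac{\nu_{I_p}}{m_{I_p}}\,g^\circ_x(Y_p),\qquad r_p=\frac{\nu_{I_p}}{m_{I_p}\sup Q}.
\]
The mean wait for the next service is $\sup Q$, and the slack during the wait is $1-\inf Q/\sup Q$. The expected slack accumulated during the wait is thus $\sup Q-\inf Q\le2\|Q-1\|$.

The next index served lies in cell $i$ with probability $\nu_i$, and is uniform among the unserved indices of that cell. The order of service in the first phase is therefore independent of the data given $I$. Condition on $I$ and this order. Before each service, $Q-1=\sum_pa_pg_x^\circ(Y_p)$ with fixed coefficients $a_p\in[0,1/(\delta n)]$. The conditional expected norm is convex in $a$, so it is largest at a vertex of this box. Among the vertices it is largest when every $a_p=1/(\delta n)$, because adding an independent centred term cannot decrease an expected norm. There are at most $n$ services, so (\ref{eq:residual}) gives
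\begin{equation}
\sE\Big[\sum_{t\le\tau}s_t\Big]\le6\eta\sqrt n/\delta.\label{eq:phase1}
\end{equation}

\emph{The second phase.} By (\ref{eq:integral}),
\[
\Phi(S)-\Lambda(S)\le\Delta(S):=\int_0^1\E\Big[\sup_x\sum_{p\in S}(\beta^u_p-u)\bar G_p(x)\Big]\frac{\dd u}u.
\]
Jensen's inequality shows that $\Delta(S)$ is non-decreasing in $S$. Also $0\le\Delta(S)\le2\sum_pB_p$, since $\E|\beta_p^u-u|\le2u$.

The order of service in the first phase can be generated as follows. Give the indices independent Uniform$(0,1)$ marks. Draw an i.i.d.\ sequence of cells with law $(\nu_i)$, and each time serve the index with the largest remaining mark in the cell drawn. Let $S'$ be the set of indices with mark at most $2\delta$, and let $j_0:=\lfloor(1-3\delta/2)n\rfloor$. For each cell consider three counts: its observations, its members of $S'$, and its appearances among the first $j_0$ draws. Outside an event of exponentially small probability, these are within $\delta n\nu_i/8$ of $n\nu_i$, $2\delta n\nu_i$ and $(1-3\delta/2)n\nu_i$, respectively. In that case the first phase is still running after $j_0$ services, at which point
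\[
\tfrac54\delta n\nu_i\le m_i\le\tfrac74\delta n\nu_i\le|\{p\in S':I_p=i\}|.
\]
Hence $S_\tau\subseteq S'$. Since $\sE[B_1^2]<\infty$, the exceptional event contributes $o(1)$ to $\sE[\Delta(S_\tau)]$.

The set $\{p\in S':\beta_p^u=1\}$ is independent of the data and has mean size $2\delta un$. By symmetrization and (D2),
\begin{equation}
\sE[\Delta(S')]\le\int_0^12c_0\sqrt{2\delta un}\,\frac{\dd u}u=4c_0\sqrt{2\delta n}.\label{eq:phase2}
\end{equation}
Combining (\ref{eq:psi}) and (\ref{eq:split})--(\ref{eq:phase2}) gives
\[
\limsup_nR_n/\sqrt n\le\sqrt2\,\omega+6\eta/\delta+4c_0\sqrt{2\delta}.
\]
Let $\eta\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives the upper bound. Take samplers with $\sE[T-n]\le R_n+1$. Lemma~\ref{lem:lower} and Fatou's lemma give $\liminf_nR_n/\sqrt n\ge\sqrt2\,\omega$. For samplers attaining the bound, $(T-n)/\sqrt n$ is tight. Each of its limits $W$ dominates $\sqrt2\sup_x\GP(x)$ stochastically and has $\E[W]\le\sqrt2\,\omega$, so the two laws coincide.
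\end{proof}

\section{Proofs of Corollary~\ref{cor:abc} and Theorem~\ref{thm:adaptive}}

\begin{proof}[Proof of Corollary~\ref{cor:abc}]
Since $\nu\ge\alpha$, we can take $B=\kappa/\alpha$. The endpoints of the boxes cut each coordinate circle into at most $2n$ half-open arcs. So $(\bar G_p(x))_{p\le n}$ takes at most $J=(2n)^d$ values. Symmetrization, the maximal inequality for sub-Gaussian variables and $\sum_p\bar G_p(x)^2\le B\Lambda$ give
\[
\sE[\Lambda]-n\le2\sE\Big[\sup_x\sum_p\chi_p\bar G_p(x)\Big]\le2\sqrt{2B\,\sE[\Lambda]\log J}.
\]
Hence $\sE[\Lambda]\le n+\cO(\sqrt{nB\log J}+B\log J)$. The upper bound follows from Theorem~\ref{thm:plugin} and Jensen's inequality. The lower bound holds because $T\ge n$ and $\sE[\Lambda]\ge\sE[B_1]=\kappa$.
\end{proof}

The next lemma provides the quadrature rules. In the Gaussian case they are of least squares type; see, e.g., \citet{huybrechs}.

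\begin{lem}\label{lem:cells}
In either model of Theorem~\ref{thm:adaptive}, let $a:=1/(24d)$. For large $n$ there are disjoint cells $C_1,\ldots,C_k\subset\mathsf Y$ and, for every choice of nodes $z_i\in C_i$, positive weights $v_i$, none of which depend on $\mu$, such that
\[
\sup_x\Big|\sum_iv_ig(x,z_i)-1\Big|\le n^{-3/5},\qquad v_i\nu(z_i)\le(1+n^{-a})\nu_i,\qquad\nu_i\ge n^{3a-1}.
\]
Here $\nu_i:=\int_{C_i}\nu(y)\,\dd y$. How large $n$ must be for the last two inequalities may depend on $\mu$.
\end{lem}

\begin{proof}
For uniform noise, take $k=\lceil n^{2/3}\rceil$ equal arcs and $v_i=1/k$. The quadrature error is at most $1/(\epsilon k)$. The other two claims hold because $\nu$ is Lipschitz and bounded away from zero.

For Gaussian noise, let $\ell:=\lceil n^{2a}\rceil$. Let $H$ be the union of those cubes of the grid of mesh $1/\ell$ that meet the ball $\{|y|^2\le\frac43\sigma^2\log n\}$. Uniformly in $x\in E$,
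\begin{equation}
\int_{H^c}g(x,y)\,\dd y\le n^{-2/3+o(1)},\qquad\inf_{y\in H}g(x,y)\ge n^{-2/3-o(1)}.\label{eq:tails}
\end{equation}
Divide each cube into $\ell^d$ cells of side $\ell^{-2}$. A cell has volume $\ell^{-2d}\sim n^{-1/6}$, so $\nu_i\ge n^{-5/6-o(1)}$. This proves the third claim, as $3a\le1/8$.

Rescale one cube to $[0,1]^d$. Let $b(y)$ be the vector formed by an orthonormal basis of the polynomials of degree less than $12d$. Summing over the nodes of this cube, the matrix $M:=\ell^{-d}\sum_ib(z_i)b(z_i)^\top$ equals $I+\cO(1/\ell)$. The polynomial $q(y):=b(y)^\top M^{-1}\int b$ therefore satisfies
\[
q=1+\cO(1/\ell)\ \text{ uniformly},\qquad\ell^{-d}\sum_iq(z_i)b(z_i)=\int b.
\]
On the original scale, the weights $v_i:=\ell^{-2d}q(z_i)$ are positive for large $n$ and integrate these polynomials exactly over the cube. The derivatives of $g(x,\cdot)$ of order $12d$ are bounded. By Taylor's theorem, the quadrature error over $H$ is $\cO(\ell^{-12d}{\rm vol}(H))\le n^{-1+o(1)}$. With (\ref{eq:tails}), this proves the first claim. Finally, $|\nabla\log\nu|=\cO(\sqrt{\log n})$ on $H$, so $v_i\nu(z_i)/\nu_i=1+\cO(1/\ell)$. This proves the second.
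\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For Gaussian noise, $|\log g(x,y)-\log g(x',y)|\le c(1+|y|)|x-x'|$ on $E$. Hence, for some $c'$, the quantity $e^{c'(1+|y|)}$ bounds both $\bar g_x(y)$ and its Lipschitz constant in $x$. A class that is Lipschitz in a bounded Euclidean parameter, with a square integrable constant, is Donsker. For uniform noise, the class is a bounded Vapnik--Chervonenkis class, and so is Donsker \citep[Sections~2.5--2.7]{vw}. This verifies (A1). In both models $x\mapsto\bar g_x$ is continuous into $L^2(\nu)$, which verifies (A2).

In Theorem~\ref{thm:plugin} we can take $B=\max_pe^{c'(1+|Y_p|)}$ and $J=\cO(n^d)$ in the first model, and $B=\cO(1)$ and $J=2n$ in the second. These values also serve for any subset of the potentials. Since $\sE[B^m]=\cO(n)$ for every fixed $m$, we have $\sE[B^2]\le n^{o(1)}$.

The sampler is Algorithm~\ref{alg} with the following rule. While every cell of Lemma~\ref{lem:cells} contains an unserved observation, take as nodes those with the smallest index in each cell. Give them their quadrature weights, and give all other indices weight zero. From the first time $\tau$ at which some cell has none, run the plug-in sampler afresh on $S_\tau$. For the finitely many $n$ at which the weights are not defined, take $\tau=0$.

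For $t\le\tau$ we have $s_t\le2n^{-3/5}$. For large $n$ it follows that $\sE[\tau]\le2n$ and $\sE[\sum_{t\le\tau}s_t]\le4n^{2/5}$. The latter also bounds the expected number of rejections up to time $\tau$.

Each of these steps serves cell $i$ with conditional probability at most $(1+2n^{-a})\nu_i$. Put $t_0:=\lfloor(1-5n^{-a})n\rfloor$. The number of services to cell $i$ by time $t_0\wedge\tau$ is dominated by a binomial variable with mean at most $(1-3n^{-a})n\nu_i$. The number of observations in the cell is binomial with mean $n\nu_i$. If the cell is empty at time $t_0\wedge\tau$, then either the first count is at least $(1-2n^{-a})n\nu_i$ or the second is at most $(1-n^{-a})n\nu_i$. Since $n\nu_i\ge n^{3a}$ and $k\le n$, Chernoff's bound gives
\[
\sP(\tau\le t_0)\le2n\exp(-n^a/3).
\]
Now $|S_\tau|$ equals $n-\tau$ plus the number of rejections up to time $\tau$. Hence $\sE[|S_\tau|]=\cO(n^{1-a})$.

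Apply Theorem~\ref{thm:plugin} to $S_\tau$, using $\Lambda(S_\tau)\le\Psi(S_\tau)$ in the leading term and $\Lambda(S_\tau)\le B|S_\tau|$ in the remainder. Together with (\ref{eq:regret}), this gives
\[
\sE[T]\le\sE[\Psi]+4n^{2/5}+\cO\Big(\sE\big[B\sqrt{|S_\tau|\log n}+B\log^2n\big]\Big).
\]
By the Cauchy--Schwarz inequality, the last term is at most $n^{(1-a)/2+o(1)}=o(\sqrt n)$. Equation (\ref{eq:psi}) gives the required upper bound, and Theorem~\ref{thm:main} gives the matching lower bound.
\end{proof}

\end{document}
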